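\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\mathcal{J}}
\newcommand{\RTC}{\mathrm{RTC}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{Runtime Confounding from One Identity:\\
Short Proofs for Off-Policy Evaluation and Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under runtime confounding, a policy is trained on logs containing variables that it cannot use once deployed. Kim, Santacatterina, Zabih and Barnatchez (2026) give two main guarantees for a cross-fitted doubly robust estimator in this setting: it is semiparametrically efficient, and its maximizer has root-$n$ regret beyond an irreducible gap. We derive both from one algebraic identity. We (1) prove efficiency without differentiating any nuisance function or computing a tangent space, (2) prove the regret bound with a single empirical process, assuming only one of the two entropy bounds used in the original proof, and (3) show that this entropy bound follows from policy-class entropy for bounded linear smoothers, whereas for arbitrary regressions policy-class entropy alone does not give root-$n$ regret.
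\end{abstract}

\section{Introduction}

A hospital may record a biomarker that guided past treatment and still be unable to supply it to a new treatment rule. The analyst must then adjust for the biomarker while evaluating rules that ignore it. \citet{coston} call this \emph{runtime confounding}. \citet{kim} study the sequential version using the doubly robust score of \citet{jiang} and \citet{thomas}. Their main results are an efficiency theorem (their Theorem~2, which rests on the influence function in their Theorem~1) and a regret bound (their Theorem~3). We treat all three and keep their numbering.

The closest earlier result is that of \citet{kallus}, who obtain the same efficient influence function (EIF) and efficiency guarantee for general non-Markov decision processes. They differentiate the value along submodels and identify the tangent space. \citet{kim} instead differentiate the Bellman recursion along point-mass contaminations. The bias of the score is a separate calculation. It appears in \citet[Lemma~1]{luedtke}, \citet[Lemma~2]{rotnitzky} and \citet[Lemma~1]{diaz}, and \citet{kim} state it without proof. It is also known that an influence function can be recovered from double robustness, a second-order bias formula, or Neyman orthogonality (\citealp[Section~3]{robins08}; \citealp[Lemma~2]{kbw}; \citealp[Theorem~1]{chen}). Applying those arguments here requires following both the propensities and the $Q$-functions along a submodel.

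We avoid that step by evaluating the score at the propensities of a perturbed law and the $Q$-functions of the original law. By double robustness, this one function is unbiased under \emph{both} laws. The change in value is therefore exactly its integral against the change in law. No remainder arises, and the perturbed $Q$-functions never have to be analyzed. Double robustness, the cross-fitting argument \citep{dml} and the reduction of regret to uniform convergence \citep{kitagawa,athey} are all established ideas. The simplification comes from this mixed evaluation and from reusing one lemma throughout.

The paper has three parts.
\begin{enumerate}
\item \emph{Efficient off-policy evaluation.} Lemma~\ref{lem} gives the EIF, asymptotic normality and a consistent variance estimator, on general state spaces and with the logging policy known or unknown (Theorems~\ref{thm:eif} and~\ref{thm:clt}).
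\item \emph{Policy learning.} The same lemma and one use of Dudley's inequality give the regret bound (Theorem~\ref{thm:regret}). The original proof controls a class of true scores and a class of differences between fitted and true scores. We need only the fitted scores.
\item \emph{The complexity assumption.} \citet{kim} word their entropy assumption for policies but apply it to scores. The regret bound is false under the literal wording if the regressions are arbitrary (Proposition~\ref{prop:counter}), and true under that wording for bounded linear smoothers (Proposition~\ref{prop:smooth}). The three theorems do not use these propositions.
\end{enumerate}

\section{Problem Setting}

\subsection{Notation}

We observe $n$ independent copies of a trajectory $O=(S_1,A_1,R_1,\dots,S_T,A_T,R_T)\sim P$. The horizon $T$ is fixed, actions lie in a finite set $\mathcal A$, and $|R_t|\le R_{\max}$. Each state is a pair $S_t=(X_t,U_t)$, of which only $X_t$ can be used at deployment. Let $H_t$ be everything recorded before $A_t$, and let $H_t^X$ be $H_t$ with $U_1,\dots,U_t$ deleted. The logging policy is $g_t(a\mid H_t)=P(A_t=a\mid H_t)$.

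A function with time index $t$ and no arguments is evaluated at $H_t$ or $(H_t,A_t)$. We write $\norm{\cdot}$ for the $L^2(P)$ norm. When $\E$ or $\norm{\cdot}$ is applied to a fitted function, it integrates over a fresh trajectory with the fit held fixed. The sample mean is $\pr_n$.

\subsection{Target Parameters and Identification}

Let $\Pi_X$ be a class of runtime policies $\pi=(\pi_t(\cdot\mid H_t^X))_{t\le T}$. For $\gamma\in[0,1]$, the value of $\pi$ is $J(\pi)=\E_\pi[\sum_{t=1}^T\gamma^{t-1}R_t]$. We use the identification assumptions of \citet{kim}.
\begin{enumerate}[label=(\textbf{Id\arabic*}),leftmargin=*]
\item\label{id1} \emph{Sequential ignorability.} For every action sequence, the potential rewards from time $t$ onward and potential states from time $t+1$ onward are jointly independent of $A_t$ given $H_t$.
\item\label{id2} \emph{Consistency.} The recorded states and rewards are the potential ones under the recorded actions.
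\item\label{id3} \emph{Overlap.} There is an $\eta_g>0$ such that $g_t(a\mid H_t)\ge\eta_g$ for every $t$ and $a$.
\end{enumerate}
By the g-formula \citep{robins86}, deploying $\pi$ then leaves the law of $S_1$ and the conditional law of $(R_t,S_{t+1})$ given $(H_t,A_t)$ equal to their logged versions. Starting from $V_{T+1}=0$, set
\[
Q_t=\E[R_t+\gamma V_{t+1}\mid H_t,A_t],\qquad
V_t=\sum_a\pi_t(a\mid H_t^X)Q_t(H_t,a),\qquad
\delta_t=R_t+\gamma V_{t+1}-Q_t .
\]
We suppress the dependence on $\pi$ when no confusion results. Iterated expectations give
\begin{equation}\label{eq:bellman}
J(\pi)=\E V_1,\qquad \E[\delta_t\mid H_t,A_t]=0 .
\end{equation}
Both $|Q_t|$ and $|V_t|$ are at most $C_Q=R_{\max}\sum_t\gamma^{t-1}$. The importance ratios are
\[
\lambda_t=\frac{\pi_t(A_t\mid H_t^X)}{g_t(A_t\mid H_t)},\qquad
\rho_t=\lambda_1\cdots\lambda_t,\qquad \rho_0=1 .
\]

\section{Efficient Estimation and Policy Learning}

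Consider any candidate propensities $\tilde g_t\ge\eta_g$ and square-integrable candidate $Q$-functions $q_t$. Define $\tilde\lambda_t$ and $\tilde\rho_t$ with $\tilde g$ in place of $g$. Put $v_t=\sum_a\pi_t(a\mid H_t^X)q_t(H_t,a)$ and $v_{T+1}=0$. The doubly robust score is
\begin{equation}\label{eq:score}
\psi^\pi(\tilde g,q)=v_1+\sum_{t=1}^T\gamma^{t-1}\tilde\rho_t\,(R_t+\gamma v_{t+1}-q_t).
\end{equation}
Whenever $|q_t|\le C_Q$ for all $t$, its absolute value is at most
\[
C_\rho=C_Q+(R_{\max}+2C_Q)\sum_{t=1}^T\gamma^{t-1}\eta_g^{-t}
\;\le\;3(R_{\max}+C_Q)\sum_{t=1}^T\gamma^{t-1}\eta_g^{-t}.
\]

\begin{theorem}[Efficient influence function]\label{thm:eif}
Assume \ref{id1}--\ref{id3} and fix $\pi\in\Pi_X$. Whether $g$ is known or unknown, the EIF of $J(\pi)$ is
\[
\varphi=\psi^\pi(g,Q)-J(\pi)=V_1-J(\pi)+\sum_{t=1}^T\gamma^{t-1}\rho_t\delta_t .
\]
It has mean zero, and the efficiency bound is
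\[
\sigma^2_{\RTC}=\E\varphi^2=\V[V_1]+\sum_{t=1}^T\gamma^{2(t-1)}\E\bigl[\rho_t^2\,\V[\delta_t\mid H_t,A_t]\bigr].
\]
See Appendix~\ref{pf:eif} for the proof.
\end{theorem}

The estimator is that of Algorithm~1 in \citet{kim}. Split the sample into a fixed number $K$ of folds of sizes $n_k\ge\lfloor n/K\rfloor$. Let $\pr_{n,k}$ be the mean over fold $k$, and let $w_k=n_k/n$. Using only the other folds, fit $\hat g$ and then fit $\hat q^\pi_T,\dots,\hat q_1^\pi$ by regressing $R_t+\gamma\hat v^\pi_{t+1}$ on $(H_t,A_t)$. As in the original analysis, the fits satisfy $\hat g_t\ge\eta_g$ and $|\hat q_t^\pi|\le C_Q$. Write $\hat\psi_k^\pi=\psi^\pi(\hat g,\hat q^\pi)$ for the resulting score, and set
\[
\hat J(\pi)=\sum_{k=1}^K w_k\,\pr_{n,k}\hat\psi_k^\pi .
\]

\paragraph{Error decomposition.}
Write $\Delta g_t=\tilde g_t-g_t$, $\Delta q_t=q_t-Q_t$ and $\Delta v_t=v_t-V_t$. Substitute $q=Q+\Delta q$ in \eqref{eq:score} and shift the index of the $\Delta v$ terms by one. This gives
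\begin{equation}\label{eq:identity}
\psi^\pi(\tilde g,q)=V_1+\sum_{t=1}^T\gamma^{t-1}
\Bigl\{\tilde\rho_t\delta_t+\tilde\rho_{t-1}\bigl(\Delta v_t-\tilde\lambda_t\Delta q_t\bigr)\Bigr\}.
\end{equation}
It is the familiar control-variate rearrangement (\citealp{thomas}; \citealp[Remark~3]{kallus}), applied to the error $\Delta q$ alone. Its mean and its norm give the two bounds we need.

\begin{lemma}[Bias and continuity]\label{lem}
There is a constant $C$, depending only on $T$, $\eta_g$ and $R_{\max}$, such that for all $\pi$ and all candidates $(\tilde g,q)$,
\begin{align}
\bigl|\E\psi^\pi(\tilde g,q)-J(\pi)\bigr|&\le C\sum_t\norm{\Delta g_t}\norm{\Delta q_t},\label{eq:bias}\\
\norm{\psi^\pi(\tilde g,q)-\psi^\pi(g,Q)}&\le C\sum_t\bigl(\norm{\Delta g_t}+\norm{\Delta q_t}\bigr).\label{eq:cont}
\end{align}
See Appendix~\ref{pf:lem} for the proof.
\end{lemma}

With $\Rem_k(\pi)=\E\hat\psi_k^\pi-J(\pi)$, the estimation error is
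\begin{equation}\label{eq:error}
\hat J(\pi)-J(\pi)=\sum_k w_k\bigl\{(\pr_{n,k}-\E)\hat\psi_k^\pi+\Rem_k(\pi)\bigr\}.
\end{equation}
For a class $\F$ of functions bounded in absolute value by $B$, the uniform entropy integral is
\[
\Ent(\F,B)=\sup_\nu\int_0^1\sqrt{1+\log N(uB,\F,L^2(\nu))}\,du .
\]
Here $\nu$ ranges over finitely supported probability measures, and $N$ is the covering number with centers in $\F$. The following \textbf{estimation assumptions} refer to the fits for each fold.
\begin{enumerate}[label=(\textbf{Est\arabic*}),leftmargin=*]
\item\label{est1} \emph{Product rate at $\pi$.} $\sum_t\norm{\hat g_t-g_t}\norm{\hat q^\pi_t-Q^\pi_t}=o_P(n^{-1/2})$.
\item\label{est2} \emph{Consistency at $\pi$.} $\sum_t(\norm{\hat g_t-g_t}+\norm{\hat q^\pi_t-Q^\pi_t})=o_P(1)$.
\item\label{est3} \emph{Complexity.} The class $\F_k=\{\hat\psi_k^\pi:\pi\in\Pi_X\}$ satisfies $\Ent(\F_k,C_\rho)\le\Ent<\infty$.
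\end{enumerate}
The first two are unchanged from \citet{kim}. Their third assumption is worded as an entropy bound on $\Pi_X$. Their proof (Appendix~A.2, Step~2) invokes it as an entropy bound on both $\F_k$ and the class of true scores. Assumption \ref{est3} keeps only the bound on $\F_k$. Section~\ref{sec:complex} examines the literal wording.

\subsection{Efficient Off-Policy Evaluation}

Let $\hat\sigma^2_{\RTC}=\sum_kw_k\pr_{n,k}(\hat\psi_k^\pi-\hat J(\pi))^2$ be the empirical variance of the cross-fitted scores.

\begin{theorem}[Asymptotic normality and efficiency]\label{thm:clt}
Fix $\pi\in\Pi_X$ and assume \ref{id1}--\ref{id3}, \ref{est1} and \ref{est2}. Then
\[
\sqrt n\bigl(\hat J(\pi)-J(\pi)\bigr)=\sqrt n\,\pr_n\varphi+o_P(1)\rightsquigarrow\mathcal N(0,\sigma^2_{\RTC}),
\]
so $\hat J(\pi)$ attains the efficiency bound. Also $\hat\sigma^2_{\RTC}\to\sigma^2_{\RTC}$ in probability. If $\sigma_{\RTC}>0$, the coverage of $\hat J(\pi)\pm z_{1-\alpha/2}\hat\sigma_{\RTC}/\sqrt n$ tends to $1-\alpha$. See Appendix~\ref{pf:clt} for the proof.
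\end{theorem}

Positive variance is implicit in the original coverage claim and cannot be omitted.\footnote{Take $T=1$, $R_1=0$, a fair binary logger, $\pi_1(1)=1$, $\hat q=1/n$ and $\hat g_1(1)=1/2+n^{-1/4}$. Both rate assumptions hold, but the studentized error grows like $2n^{1/4}$.}

\subsection{Policy Learning under Runtime Confounding}

Let $\pi^\star$ maximize $J$ over the full-information policies. Let $\pi_X^\star$ and $\hat\pi$ maximize $J$ and $\hat J$, respectively, over $\Pi_X$. The runtime gap is $\Delta_{\RTC}=J(\pi^\star)-J(\pi^\star_X)$. As usual, we take these maximizers to exist and the classes $\F_k$ to be suitably measurable.

\begin{theorem}[Regret]\label{thm:regret}
Assume \ref{id1}--\ref{id3} and \ref{est3}, and let \ref{est1} hold at $\hat\pi$ and $\pi_X^\star$. Then
\begin{equation}\label{eq:regret}
J(\pi^\star)-J(\hat\pi)\le\Delta_{\RTC}+O_P\Bigl(\frac{C_\rho\Ent}{\sqrt n}\Bigr)+o_P(n^{-1/2}).
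\end{equation}
The $O_P$ term has expectation at most a universal constant times $C_\rho\Ent\sqrt{K/n}$. See Appendix~\ref{pf:regret} for the proof.
\end{theorem}

The proof never compares fitted scores with true scores in the empirical process. That comparison is needed for a limit distribution, but not for a regret bound.

\section{Diagnosing and Repairing the Complexity Assumption}\label{sec:complex}

View a policy as the function $(t,h^X,a)\mapsto\pi_t(a\mid h^X)$. Read literally, the complexity assumption of \citet{kim} is $\Ent(\Pi_X,1)<\infty$. The difficulty is that $\hat q^\pi$ is refitted for every policy, a feature of sequential problems also discussed by \citet{sakaguchi}. Cross-fitting makes each fit independent of its evaluation fold, but it does not limit how many different fits the maximization can search.

\begin{proposition}[Policy entropy alone is insufficient]\label{prop:counter}
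There are a problem with $T=2$ and a deterministic regression rule for which \ref{id1}--\ref{id3} hold, \ref{est1} and \ref{est2} hold uniformly over $\Pi_X$, $\Ent(\Pi_X,1)<\infty$ and $\Delta_{\RTC}=0$, yet
\[
J(\pi^\star)-J(\hat\pi)\ge\tfrac12n^{-1/3}
\]
with probability tending to one. See Appendix~\ref{pf:counter} for the proof.
\end{proposition}

The rule is artificial, but it shows that any proof of \eqref{eq:regret} must restrict the fits in some way. The next result recovers the literal statement for regressions that generalize the averagers of \citet{gordon}.

\begin{proposition}[Policy entropy suffices for linear smoothers]\label{prop:smooth}
Let $\hat q_T$ be any fit bounded by $C_Q$ that does not depend on $\pi$. For $t<T$, let $\hat q_t^\pi(h,a)$ be the result of clipping
\[
\sum_{j\notin\text{fold }k}\omega_{tj}(h,a)\bigl\{R_{jt}+\gamma\hat v^\pi_{t+1}(H_{j,t+1})\bigr\}
\]
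to $[-C_Q,C_Q]$. Suppose the weights do not depend on $\pi$ and satisfy $\sum_j|\omega_{tj}(h,a)|\le\Lambda$. Then $\Ent(\F_k,C_\rho)\le M\Ent(\Pi_X,1)$, where $M$ depends only on $T$, $\eta_g$, $R_{\max}$ and $\Lambda$. See Appendix~\ref{pf:smooth} for the proof.
\end{proposition}

Nearest-neighbor, histogram and nonnegative-kernel regressions have $\Lambda=1$, provided their tuning does not depend on $\pi$.

\section{Discussion}

Identity \eqref{eq:identity} is the only manipulation of the Bellman recursion that the three theorems require. Its mean controls the bias and, when applied under two laws, gives the derivative of the value. Its norm controls the cost of cross-fitting. The runtime restriction is used only to define the policy class and $\Delta_{\RTC}$, so the proofs apply to any restriction on what a policy may observe. We do not determine whether regressions that adapt to their responses, such as standard random forests at non-terminal times, satisfy \ref{est3}.

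\section*{AI Disclosure Statement}
This paper was written by Claude, an AI system. It has not been independently reviewed.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{pf:lem}

The definitions give
\[
\Delta v_t=\E[\lambda_t\Delta q_t\mid H_t],\qquad
0\le\lambda_t,\tilde\lambda_t\le\eta_g^{-1},\qquad
|\tilde\lambda_t-\lambda_t|\le\eta_g^{-2}|\Delta g_t| .
\]

\paragraph{Mean.}
Take expectations in \eqref{eq:identity}. The terms $\tilde\rho_t\delta_t$ have mean zero by \eqref{eq:bellman}, and $\tilde\rho_{t-1}$ is a function of $H_t$. Hence
\[
\E\psi^\pi(\tilde g,q)-J(\pi)=\sum_t\gamma^{t-1}\E\bigl[\tilde\rho_{t-1}(\lambda_t-\tilde\lambda_t)\Delta q_t\bigr],
\]
and Cauchy--Schwarz gives \eqref{eq:bias}.

\paragraph{Norm.}
Subtracting $\psi^\pi(g,Q)$ from \eqref{eq:identity} removes $V_1$ and replaces $\tilde\rho_t\delta_t$ by $(\tilde\rho_t-\rho_t)\delta_t$. Changing one factor at a time gives $|\tilde\rho_t-\rho_t|\le\eta_g^{-t-1}\sum_{r\le t}|\Delta g_r|$. Since $|\delta_t|\le R_{\max}+2C_Q$ and $\norm{\Delta v_t}\le\eta_g^{-1}\norm{\Delta q_t}$, the triangle inequality gives \eqref{eq:cont}. \qed

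\subsection{Proof of Theorem~\ref{thm:eif}}\label{pf:eif}

The model consists of all laws satisfying the reward bound and \ref{id3}, or of those among them with a given logging policy $g$. A path of densities $p_\eps$ through $p_0=p$ has \emph{score} $s$ if $(\sqrt{p_\eps}-\sqrt p)/\eps\to s\sqrt p/2$ in $L^2$; such an $s$ has mean zero. Write $J_\eps$ and $g_\eps$ for the value and logging policy along the path. By definition, $\varphi$ is the EIF if $(J_\eps-J_0)/\eps\to\E[\varphi s]$ along every such path in the model and $\varphi$ lies in the closed linear span of the path scores \citep[Section~25.3]{vdv}.

\paragraph{Step 1: The derivative.}
Choose versions with $|Q_t|\le C_Q$ and $\eta_g\le g_{\eps,t}\le1$ everywhere, and put $f_\eps=\psi^\pi(g_\eps,Q)$. Under $p_\eps$ this function has the correct propensities, and under $p$ it has the correct $Q$-functions. By \eqref{eq:bias}, its mean is $J_\eps$ under the first law and $J_0$ under the second. Thus, exactly,
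\begin{equation}\label{eq:secant}
\frac{J_\eps-J_0}{\eps}=\int f_\eps\,\frac{p_\eps-p}{\eps}.
\end{equation}
Multiplying the limit that defines $s$ by $\sqrt{p_\eps}+\sqrt p$ shows that $(p_\eps-p)/\eps\to sp$ in $L^1$. As $|f_\eps|\le C_\rho$, the right side of \eqref{eq:secant} is $\E[f_\eps s]+o(1)$.

If $m_\eps$ and $m$ are the marginal densities of $H_t$, then for each action
\[
m\,|g_{\eps,t}-g_t|\le|m_\eps g_{\eps,t}-mg_t|+|m_\eps-m|,
\]
and the right side integrates to at most $2\int|p_\eps-p|\to0$. So $g_\eps\to g$, and hence $f_\eps\to J_0+\varphi$, in $P$-probability. Dominated convergence gives $\E[f_\eps s]\to\E[\varphi s]$.

\paragraph{Step 2: A path with score $\varphi$.}
Write $\varphi=\xi_0+\dots+\xi_T$, where $\xi_0=V_1-J_0$ and $\xi_t=\gamma^{t-1}\rho_t\delta_t$. These terms are bounded, and $\xi_0,\dots,\xi_{t-1}$ are functions of $H_t$. By \eqref{eq:bellman}, $\E\xi_0=0$ and $\E[\xi_t\mid H_t,A_t]=0$. The terms are therefore centered and orthogonal, which gives $\E\varphi=0$ and the variance formula. They also give
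\[
\E[\varphi\mid H_t,A_t]=\xi_0+\dots+\xi_{t-1}=\E[\varphi\mid H_t].
\]
For small $|\eps|$, the densities $p_\eps=(1+\eps\varphi)p$ form a path with score $\varphi$. By Bayes' rule, its logging policy is
\[
g_{\eps,t}=g_t\,\frac{1+\eps\,\E[\varphi\mid H_t,A_t]}{1+\eps\,\E[\varphi\mid H_t]}=g_t .
\]
The path therefore stays in both models, and $\varphi$ is the EIF in each. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{pf:clt}

Let $D_k=\hat\psi_k^\pi-\psi^\pi(g,Q)$. Lemma~\ref{lem}, \ref{est1} and \ref{est2} give $\Rem_k(\pi)=o_P(n^{-1/2})$ and $\norm{D_k}=o_P(1)$. Conditionally on the other folds, each of
\[
n_k\bigl\{(\pr_{n,k}-\E)D_k\bigr\}^2\qquad\text{and}\qquad\pr_{n,k}D_k^2
\]
has mean at most $\norm{D_k}^2$. Both are therefore $o_P(1)$ by the conditional Markov inequality.

\paragraph{Limit distribution.}
Equation \eqref{eq:error} now reads $\hat J(\pi)-J(\pi)=\pr_n\varphi+o_P(n^{-1/2})$. The central limit theorem and Theorem~\ref{thm:eif} give normality and efficiency.

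\paragraph{Variance estimator.}
Empirical standard deviation is a seminorm bounded by the empirical $L^2$ norm. So $\hat\sigma_{\RTC}$ differs from the empirical standard deviation of $\varphi$ by at most $(\sum_kw_k\pr_{n,k}D_k^2)^{1/2}=o_P(1)$. The law of large numbers gives consistency, and Slutsky's lemma gives coverage. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{pf:regret}

Like the original proof, we use Dudley's inequality \citep[Theorem~2.14.1]{vdvw}. It states that for a measurable class $\F$ bounded by $B$ and $m$ i.i.d.\ observations, the expectation of $\sup_{f\in\F}|(\pr_m-\E)f|$ is at most $cB\Ent(\F,B)/\sqrt m$, with $c$ universal.

Since $\hat J(\hat\pi)\ge\hat J(\pi_X^\star)$, equation \eqref{eq:error} gives
\begin{align*}
J(\pi^\star)-J(\hat\pi)-\Delta_{\RTC}
&\le(\hat J-J)(\hat\pi)-(\hat J-J)(\pi_X^\star)\\
&\le\sum_kw_k\Bigl\{2\sup_{f\in\F_k}|(\pr_{n,k}-\E)f|+|\Rem_k(\hat\pi)|+|\Rem_k(\pi_X^\star)|\Bigr\}.
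\end{align*}
The bound \eqref{eq:bias} holds for all policies at once, so it applies at the random policy $\hat\pi$. Both remainders are thus $o_P(n^{-1/2})$ by \ref{est1}. Conditionally on the other folds, $\F_k$ is a fixed class. By Dudley's inequality and \ref{est3}, the supremum terms have total expectation at most
\[
2cC_\rho\Ent\sum_k\frac{\sqrt{n_k}}{n}\le2cC_\rho\Ent\sqrt{K/n}.
\]
Markov's inequality finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{pf:counter}

\paragraph{The problem.}
Let $U_1$ be uniform on $[0,1]$, and let $X_1$, $X_2$ and $U_2$ be constant. The logged actions are fair coins in $\{0,1\}$, independent of each other and of $U_1$. Take $R_1=0$, $R_2=A_2$ and $\gamma=1$, and use the known logger, $\hat g=g$. A runtime policy is a point $(p,\theta_0,\theta_1)\in[0,1]^3$, where $p=\pi_1(1)$ and $\theta_a=\pi_2(1\mid A_1=a)$. Let $\Pi_X$ be this whole cube, so that $\Ent(\Pi_X,1)<\infty$. We have
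\[
Q_2=A_2,\qquad Q_1=\theta_{A_1},\qquad \delta_1=\delta_2=0,\qquad V_1=J(\pi)=p\theta_1+(1-p)\theta_0 .
\]
In particular, $J(\pi^\star)=J(\pi_X^\star)=1$.

\paragraph{The regression rule.}
Put $\eps=n^{-1/3}$ and cut $[0,1]$ into $n^3$ equal cells. List the finitely many functions $f_j:[0,1]\to\{-1,1\}$ that are constant on cells, and assign them distinct numbers $c_j\in(1-\eps,1-\eps/2]$. The rule returns the mean response within each action $a$, or zero if that action is absent. If all responses equal some $c_j$, it adds $\eps a f_j(U_1)$.

With probability tending to one, every training set contains both actions at both times and the $n$ values of $U_1$ lie in distinct cells. Work on this event. Then $\hat q_2=Q_2$. Also $\hat q_1^\pi=Q_1$, except when $\theta_0=\theta_1=c_j$ for some $j$, in which case the error is $\eps A_1f_j(U_1)$. Call these policies exceptional. All fits are bounded by $C_Q=2$, and \ref{est1} and \ref{est2} hold uniformly.

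\paragraph{The maximizer.}
By \eqref{eq:identity}, a non-exceptional policy has $\hat J(\pi)=J(\pi)\le1$, while an exceptional policy has
\[
\hat J(\pi)=c_j+\eps p\,\pr_n\bigl[(1-2A_1)f_j(U_1)\bigr].
\]
Some $f_j(U_1)$ agrees with $1-2A_1$ at all $n$ observations. For this $j$ and $p=1$, we get $\hat J(\pi)=c_j+\eps>1$. The exceptional policies form finitely many closed segments on which $\hat J$ is affine, so the maximum is attained. Every maximizer is exceptional and has true value at most $1-\eps/2$. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{pf:smooth}

Fix the training folds. Say that a family $f^\pi(z)$ has \emph{bounds} $(B,L)$ if $|f^\pi|\le B$ and, for each $z$, there is a finitely supported measure $\kappa_z$ of mass at most $L$ on triples $(t,h^X,a)$ such that
\[
|f^\pi(z)-f^{\pi'}(z)|\le\int|\pi-\pi'|\,d\kappa_z\qquad\text{for all }\pi,\pi'.
\]
A policy probability has bounds $(1,1)$, and a bounded function that does not depend on $\pi$ has $L=0$. Taking the corresponding linear combinations of the measures shows that bounds add under sums, become $(B_1B_2,\,B_1L_2+B_2L_1)$ under products, and grow by at most a factor $\Lambda$ under smoothing. Clipping does not increase them. The score $\hat\psi_k^\pi$ is built from a number of these operations that depends only on $T$ and $|\mathcal A|\le\eta_g^{-1}$. It therefore has bounds $(C_\rho,L)$ with $L=MC_\rho$, for some $M\ge1$ depending only on $T$, $\eta_g$, $R_{\max}$ and $\Lambda$.

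Enlarge each $\kappa_z$ to have mass exactly $L$. For a finitely supported probability measure $\nu$ on trajectories, $\mu=L^{-1}\int\kappa_z\,d\nu(z)$ is again a finitely supported probability measure. Cauchy--Schwarz gives
\[
\lVert\hat\psi_k^\pi-\hat\psi_k^{\pi'}\rVert_{L^2(\nu)}\le L\,\lVert\pi-\pi'\rVert_{L^2(\mu)} .
\]
Hence $N(uC_\rho,\F_k,L^2(\nu))\le N(u/M,\Pi_X,L^2(\mu))$. A change of variable in the entropy integral gives $\Ent(\F_k,C_\rho)\le M\Ent(\Pi_X,1)$. \qed

\end{document}
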